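# Macro Plans Beyond 3S, and a Trichotomy for Unary Planning with a Fixed Causal Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Giménez and Jonsson showed that plans for the class 3S can be generated, in the form of macros, in time $O(|A||V|^2)$. We extend polynomial-time macro planning to a class $\mathcal N$ of problems with unary operators that admits multi-valued variables and cyclic causal graphs. The class contains 3S once static variables are deleted. On its acyclic members our algorithm runs in linear time, which proves the bound $O(|A||V|)$ that Giménez and Jonsson conjectured for 3S.

We also show that, unless P = NP, no further extension is possible among classes defined by a *pattern*. A pattern is a finite graph that says which types of variables must be symmetrically reversible and which values each type may require of another. For every fixed pattern, plan existence with unary operators is in P, NP-complete or PSPACE-complete, and we determine which.

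## 1. Introduction

The task in planning is to find a sequence of operators that leads from an initial state to a goal. Deciding whether such a sequence exists is PSPACE-complete even for *unary* operators, which change a single state variable (Bylander, 1994). Much effort has therefore gone into finding structure that makes the task easier. A standard tool is the *causal graph*, which has an edge from $u$ to $v$ when an operator that changes $v$ has a condition on $u$.

The class 3S of Jonsson and Bäckström (1998) consists of the problems with an acyclic causal graph whose variables are binary and either static, symmetrically reversible or splitting. Its shortest plans can be exponentially long. Nevertheless, Giménez and Jonsson (2008) proved that a plan can be written as a system of macros in time $O(|A||V|^2)$, where $A$ is the set of operators and $V$ the set of variables. They conjectured that $O(|A||V|)$ is possible.

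This paper determines how far their theorem extends. Static variables aside, the definition of 3S uses two pieces of information: which variables are symmetrically reversible, and which value is required along each edge of the causal graph. From the same information we define the class $\mathcal N$ of *nested* problems with unary operators.

Our first result is that macro plans for $\mathcal N$ can be generated in polynomial time (Theorems 4.6 and 4.7). Problems in $\mathcal N$ may have large domains, cycles in the causal graph, and irreversible variables that are not splitting. Every 3S problem is nested after its static variables are deleted. So is every STRIPS problem with positive pre-conditions and one effect per operator.

Our second result is that the algorithm takes linear time when the causal graph is acyclic (Theorem 4.8). For 3S this gives the conjectured bound.

Our third result is a classification of unary planning by patterns (Theorem 6.3). For a fixed pattern, plan existence is in P if the pattern is nested. It is PSPACE-complete if the pattern contains a subgraph that we call a core, and NP-complete in all remaining cases.

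### 1.1 Related Work

Our algorithm builds on two earlier ones. From Giménez and Jonsson (2008) we take macros that establish the pre-condition of an operator, apply it, and then undo the preparation. From Bylander (1994) we take the fixed-point computation for operators with positive pre-conditions and one effect; Lemma 4.2 is a multi-valued version of it. What is new is the condition under which the two can be combined, the schedule that combines them, and the matching lower bounds.

Jonsson (2009) gave macro algorithms for other classes, including acyclic problems with reversible variables. Jonsson, Jonsson and Lööw (2014) proved that acyclic causal graphs alone leave plan existence PSPACE-complete, and studied the case of irreversible and symmetrically reversible variables.

Chen and Giménez (2010) classified planning by sets of unlabelled causal graphs. Under an assumption from parameterized complexity, the tractable sets are those with connected components of bounded size. They also gave a classification for reversible planning. Bäckström and Jonsson (2013) proved related NP-hardness results. These classifications do not account for 3S, whose problems can be irreversible and have large components.

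Classifying problems by maps to a fixed graph is familiar from graph colouring (Hell & Nešetřil, 1990). Our PSPACE-hardness proof starts from the constraint logic of Hearn and Demaine (2005). It uses the standard device of storing a bit on two rails (see, e.g., Flake & Baum, 2002).

### 1.2 Hardness and Patterns

A pattern restricts how *types* of variables may depend on each other. It places no limit on the number of variables of each type, much as a planning domain places no limit on the number of objects.

Our maximality claim concerns restrictions of this kind only. Some tractable classes are defined by other means and are not contained in $\mathcal N$. One example is the class of binary problems whose causal graph is a polytree of bounded indegree (Brafman & Domshlak, 2003).

## 2. Notation

We write a planning problem as $P=\langle V,init,goal,A\rangle$. Each variable $v\in V$ has a finite domain $D(v)$ of natural numbers, named so that $init(v)=0$. The goal is a partial state.

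All operators in this paper are unary. An operator $a$ moves one variable $var(a)$ from a given value $x$ to a given value $y\ne x$. Its pre-condition consists of $var(a)=x$ and a *prevail condition* $prv(a)$, which is a partial state on the other variables. An operator that leaves $x$ open is replaced by one copy for each $x\neq y$. For binary variables this is the normal form of Giménez and Jonsson (2008).

A *valid plan* is an operator sequence that is applicable in $init$ and ends in a state satisfying the goal. The size of $P$ is
$$\|P\|=\sum_{v\in V}|D(v)|+\sum_{a\in A}(1+|prv(a)|).$$
Running times refer to a random access machine, with variables and values given as indices.

A variable is *symmetrically reversible*, or *symmetric* for short, if each of its operators $a$ has an *inverse* $a^{-1}$ that makes the opposite move under the same prevail condition. For a sequence $S=\langle b_1,\dots,b_r\rangle$ of such operators we write $S^{-1}=\langle b_r^{-1},\dots,b_1^{-1}\rangle$.

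A variable $v$ is *static* if no operator moves it away from 0, or if $goal(v)=0$ and no operator moves it to 0. It then equals 0 throughout every valid plan, so the problem is unsolvable if its goal is nonzero. Otherwise we can *delete* $v$ as follows. We remove $v$, its operators, and all operators that require a nonzero value of $v$, and we drop the conditions $v=0$. Deleting the static variables of a problem takes linear time and keeps symmetric variables symmetric.

A *macro* is a named sequence of operators and previously defined macros. A *macro plan* is a list of macros, the last of which expands to a valid plan.

A *component* of a directed graph is a strongly connected component. An edge is *internal* if both its ends lie in one component. Walks are directed unless stated otherwise.

## 3. The Class $\mathcal N$

We begin with the information on which the class is based.

**Definition 3.1.** A *pattern* $H$ is a finite directed graph, possibly with loops and parallel edges, in which some nodes are *marked* and each edge is labelled with a natural number. A problem $P$ *has pattern* $H$ if each variable can be given a node of $H$ as its *type* so that:

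1. every variable of a marked type is symmetric;
2. whenever $prv(a)(u)=x$, there is an edge labelled $x$ from the type of $u$ to the type of $var(a)$.

The *labelled causal graph* $G(P)$ is the pattern on $V$ that marks the symmetric variables and has an edge $u\xrightarrow{x}v$ whenever an operator of $v$ has the prevail condition $u=x$. Thus $P$ has pattern $G(P)$.

A *nonzero walk* is a nonempty walk with no label 0. For unmarked nodes $u$ and $u'$, possibly equal, we write $u\prec u'$ if some node $w$ is the end of both a nonzero walk from $u$ and a walk from $u'$ whose first label is 0. Informally, changing $w$ may require $u$ to leave its initial value before $u'$ does.

**Definition 3.2.** A pattern is *nested* if it satisfies three conditions:

- **(N1)** No unmarked node has two outgoing edges with different nonzero labels.
- **(N2)** No node has two outgoing internal edges with different labels.
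- **(N3)** The relation $\prec$ has no cycle. In particular, $u\prec u$ never holds.

A problem $P$ with unary operators belongs to $\mathcal N$ if $G(P)$ is nested.

**Lemma 3.3.** *If $P$ has a nested pattern, then $P\in\mathcal N$.*

*Proof.* The assignment of types sends unmarked nodes to unmarked nodes. It sends walks to walks with the same labels, and hence internal edges to internal edges. Any violation of (N1)–(N3) in $G(P)$ therefore gives one in the pattern. ∎

**Proposition 3.4.** *The class $\mathcal N$ contains:*

- *(a) every 3S problem, after its static variables are deleted;*
- *(b) every STRIPS problem with positive pre-conditions and one effect per operator;*
- *(c) every problem with symmetric variables and an acyclic causal graph.*

*Proof.* Part (c) is immediate. In (b), all edges leaving a variable carry the same label. This gives (N1) and (N2). It also gives (N3), because a node on a cycle of $\prec$ has both a zero and a nonzero outgoing label.

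In (a), binary domains give (N1) and acyclicity gives (N2). For (N3) we recall the definition of splitting. Let $Q_x^v$ be the set of heads of the edges labelled $x$ that leave $v$. Let $V_x^v$ be the set of variables weakly connected to $Q_x^v$ once the edges from $v$ to $Q_x^v-Q_{1-x}^v$ are removed. Then $v$ is splitting if $V_0^v\cap V_1^v=\emptyset$. In that case no undirected walk that avoids $v$ joins $Q_0^v$ to $Q_1^v$.

Suppose that $u_1\prec\dots\prec u_\ell\prec u_1$, with the $u_i$ distinct. In the original problem these variables are neither static nor symmetric, so they are splitting. The walks that witness the cycle form a closed undirected walk.

Let $u$ be the first of the $u_i$ in a topological order. Every node of a witnessing walk, other than its start, comes later than $u$. The closed walk therefore visits $u$ exactly once, between outgoing edges labelled 0 and 1. Removing $u$ leaves an undirected walk from $Q_0^u$ to $Q_1^u$, a contradiction. ∎

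Condition (N3) is what allows us to schedule a plan. The *event graph* of a pattern has two nodes $v^+$ and $v^-$ for each node $v$. They stand for the beginning and the end of the period in which $v$ may change. Its arcs are:

- (E1) $v^+\to v^-$ for every node $v$;
- (E2) $v^-\to u^-$ for every edge from $u$ to $v$;
- (E3) $u^+\to v^+$ for every edge from $u$ to $v$ with a nonzero label;
- (E4) $v^-\to u^+$ for every edge $u\xrightarrow{0}v$ such that $u$ is unmarked and has an outgoing edge with a nonzero label.

We call the components of the event graph *phases*.

**Lemma 3.5.** *Condition (N3) holds if and only if no cycle of the event graph contains an arc of kind (E4). In that case every phase is either the set $K^-=\{v^-:v\in K\}$ for a component $K$ of the pattern, or a set of events $v^+$ whose nodes all lie in one component.*

*Proof.* Take a cycle that contains (E4) arcs and cut it at their heads. Each piece starts at some $u^+$, follows (E3) arcs to some $w^+$, moves to $w^-$, follows (E2) arcs, and ends with an (E4) arc into some $u'^+$.

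In the pattern this gives a walk from $u$ to $w$ with no label 0, and a walk from $u'$ to $w$ with first label 0. If the former is empty, then $w=u$, and we append to both walks a nonzero edge leaving $u$. Such an edge exists because $u^+$ is the head of an (E4) arc. Hence $u\prec u'$, and the pieces form a cycle of $\prec$.

Conversely, every node on a cycle of $\prec$ has a nonzero outgoing label. Each step $u\prec u'$ of the cycle thus gives a walk from $u^+$ to $u'^+$ that ends with an (E4) arc.

For the last claim, note that only (E4) arcs lead from an event $v^-$ to an event $u^+$. If no cycle contains one, then each cycle uses only (E2) arcs or only (E3) arcs. ∎

### 3.1 Example

Take unmarked nodes $u,u'$, marked nodes $p,q,r$, and the edges
$$u\xrightarrow{0}p,\quad u'\xrightarrow{0}p,\quad u\xrightarrow{1}q,\quad u'\xrightarrow{1}q,\quad q\xrightarrow{1}u,\quad q\xrightarrow{0}r,\quad q\xrightarrow{1}r.$$
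This graph has a cycle, neither $u$ nor $u'$ is splitting, and three nodes have both of their values required. It is nested all the same. Both internal edges have label 1, and $\prec$ is empty because no nonzero walk reaches $p$. The event graph tells us to finish with $p$ before moving $u$ or $u'$.

Adding $q\xrightarrow{1}p$ creates $u\prec u$, and plan existence for the pattern becomes NP-complete. Adding $u\xrightarrow{0}q$ and $q\xrightarrow{0}u$ makes it PSPACE-complete. Both claims follow from Theorem 6.3.

## 4. Plan Generation for $\mathcal N$

Throughout this section $P\in\mathcal N$, and marks, edges and components refer to $G(P)$. We write $K(v)$ for the component of $v$. An *ancestor* of $v$ is a variable with a nonempty walk to $v$, and $Anc^+(v)$ is the set of variables with a nonzero walk to $v$.

The algorithm makes two passes. The first solves each component separately and discards operators that cannot occur in a valid plan. The second interleaves the solutions in the order given by the event graph.

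### 4.1 Keyed Problems

We give each variable a value $key(v)$. If $v$ is unmarked, it is the nonzero label on the edges leaving $v$. If $v$ is marked, it is the label on the internal edges leaving $v$. In either case $key(v)=0$ if there is no such label. Conditions (N1) and (N2) make this unambiguous.

**Lemma 4.1.** *Every internal edge leaving $v$ has label $key(v)$.*

*Proof.* The only possible exception is an unmarked $v$ with an internal edge labelled 0 and a nonzero edge to some $w$. We could then follow the internal edge, return to $v$, and continue to $w$. This gives $v\prec v$. ∎

Call a problem *keyed* if every prevail condition on a variable $v$ asks for the same value $key(v)$. A variable is *on* when it has that value. By Lemma 4.1, each component taken alone is a keyed problem. The next lemma adapts the algorithm of Bylander (1994).

**Lemma 4.2.** *Let $Q$ be a keyed problem with $n$ variables. In time $O(n^2\|Q\|)$ we can decide whether $Q$ is solvable. If it is, we also obtain a list $v_1,\dots,v_r$ of variables with nonzero keys, and a valid plan*
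$$\langle up(v_1),\dots,up(v_r),\Gamma\rangle$$
*of length at most $2\sum_v|D(v)|$, with the following properties.*

- *(a) The sequence $up(v_i)$ moves only $v_i$, from 0 to $key(v_i)$. Its prevail conditions mention only $v_1,\dots,v_{i-1}$ and variables with key 0.*
- *(b) Let $F$ consist of the listed variables and those with key 0. Every variable that is on at some moment of some valid plan belongs to $F$.*

*Proof.* For a set $X$ of variables, an *$X$-path* of $v$ is a simple path through $D(v)$ made of operators whose prevail conditions mention only variables of $X$. For a set $Y$ of variables we define two subsets.

- To compute $Up(Y)$, start with $X=\{v\in Y:key(v)=0\}$. While some $v\in Y-X$ has an $X$-path from 0 to $key(v)$, add it to $X$.
- To compute $Down(Y)$, start with the set $X$ of those $v\in Y$ whose goal is undefined or equal to $key(v)$. While some $v\in Y-X$ has an $X$-path from $key(v)$ to $goal(v)$, add it to $X$.

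Starting with all variables, replace $Y$ by $Down(Up(Y))$ until it stops changing, and call the result $F$. Then $Up(F)=Down(F)=F$. We accept if $F$ contains all variables with key 0, and each $v\notin F$ that has a goal has an $F$-path from 0 to $goal(v)$. There are $O(n)$ rounds, each made of $O(n)$ linear-time searches.

Suppose we accept. The paths found for $Up(F)$, in the order found, are the sequences $up(v_i)$. After them all of $F$ is on. The sequence $\Gamma$ first takes the variables outside $F$ to their goals. It then executes the paths found for $Down(F)$ in the opposite order, so the variables that each path requires are still on. This plan is valid and satisfies (a).

Now take any valid plan, and let $O$ be the set of variables that are on at some moment of it. Assume $O\subseteq Y$. The operators that first turn a variable on require only variables that were on earlier. Induction on the first moment of being on gives $O\subseteq Up(Y)$.

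Likewise, the operators that move a variable after it is last on require only variables that are on later. Reverse induction on the last moment of being on gives $O\subseteq Down(Y)$.

Hence $O\subseteq F$, which is (b). The set $O$ contains the variables with key 0, and the plan provides an $O$-path from 0 to every goal value. So we accept. ∎

### 4.2 Usable Operators

We process the components in topological order. For each component $K$ we define its *usable* operators, a keyed problem $Q(K)$, and a set $F_K$.

Let $a$ be an operator of a variable in $K$, and let $L\ne K$ be a component that $prv(a)$ mentions. Then $L$ has already been processed. We define a keyed problem $Q(a,L)$ as follows.

- Its variables are the marked variables of $L$.
- Its operators are the usable operators of these variables that mention no unmarked variable of $L-F_L$. We drop all their conditions except those on marked variables of $L$.
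- Its goal is $prv(a)$, restricted to the marked variables of $L$.

The operator $a$ is *usable* if, for every such $L$, the problem $Q(a,L)$ is solvable and $F_L$ contains every unmarked variable of $L$ to which $prv(a)$ assigns a nonzero value. An operator and its inverse have the same prevail condition, so either both are usable or neither is.

The problem $Q(K)$ consists of the variables of $K$, their goals, and their usable operators with all conditions outside $K$ dropped. If $Q(K)$ is unsolvable, the algorithm fails. Otherwise Lemma 4.2 gives a set $F_K$, a list of variables with their sequences $up(\cdot)$, and a sequence $\Gamma_K$. We write $F$ for the union of the sets $F_K$, and call a variable *listed* if it is in the list of its component.

**Lemma 4.3.** *If $P$ is solvable, the algorithm does not fail.*

*Proof.* Let $\Pi$ be a valid plan. We show by induction along the topological order that the operators of $\Pi$ that move variables of $K$ are usable and form a valid plan for $Q(K)$.

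Let $a$ be one of them, and let $L\neq K$ be mentioned by $prv(a)$. By induction and Lemma 4.2(b), each variable of $L$ that is ever on during $\Pi$ lies in $F_L$. A nonzero value required of an unmarked variable is its key, so the second requirement for usability holds.

For the first requirement, consider the operators of $\Pi$ that precede $a$ and move marked variables of $L$. They are usable, and they mention no variable of $L-F_L$. They therefore solve $Q(a,L)$.

Hence $a$ is usable, and the restriction of $\Pi$ to $K$ solves $Q(K)$. ∎

### 4.3 Macros

Let $a$ be usable and let $v=var(a)$. Take the plan computed for $Q(a,L)$ and remove the operators of all variables outside $Anc^+(v)$. Call the result $\sigma(a,L)$.

This sequence still solves $Q(a,L)$. The variables whose operators were removed now stay at 0. If the goal or a remaining operator required a nonzero value of one of them, that variable would belong to $Anc^+(v)$.

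Let $S(a)$ be the concatenation of the sequences $\sigma(a,L)$, with the components $L$ in reverse topological order. We define the macro
$$m(a)=\langle\, m(S(a)),\ a,\ m(S(a)^{-1})\,\rangle,$$
where $m(\langle b_1,\dots,b_r\rangle)$ abbreviates $\langle m(b_1),\dots,m(b_r)\rangle$. The operators of $S(a)$ belong to earlier components, so the definition is not circular.

The macro sets up the marked variables outside $K(v)$. The unmarked ones must already have suitable values.

**Definition 4.4.** A state $s$ is *ready* for $v$ if both of the following hold.

- **(R1)** Every marked ancestor of $v$ outside $K(v)$ has value 0.
- **(R2)** Let $u\xrightarrow{x}w$ be an edge with $u$ unmarked, $u\notin K(v)$ and $w\in\{v\}\cup Anc^+(v)$. If $x=0$ or $u\in F$, then $s(u)=x$.

**Lemma 4.5.** *Let $a$ be a usable operator of $v$. Suppose that $s$ is ready for $v$ and satisfies the part of the pre-condition of $a$ that concerns $K(v)$. Then $m(a)$ is applicable in $s$, and its only net effect is the move of $a$.*

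We give the proof in Appendix A.

### 4.4 Description of the Algorithm

The final plan consists of two kinds of steps.

Let $u$ be an unmarked listed variable. Let $\rho_u$ be the concatenation, in list order, of the sequences $up(w)$ for those marked $w\in K(u)\cap Anc^+(u)$ that are listed before $u$. We define
$$Open(u)=m(\langle \rho_u,\ up(u),\ \rho_u^{-1}\rangle).$$

For a component $K$, let $\rho_K$ be the concatenation, in list order, of the sequences $up(w)$ for all marked listed $w\in K$. We define
$$Close(K)=m(\langle\rho_K,\ \Gamma_K\rangle).$$

```
Macro-N(P)
1  for each component K, in topological order
2      find the usable operators of K and define their macros
3      solve Q(K); if it is unsolvable, return fail
4  Π ← ⟨⟩
5  for each phase, in topological order
6      if the phase is K⁻ for some K, append Close(K) to Π
7      else for each unmarked listed u with u⁺ in the phase, in list order
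8          append Open(u) to Π
9  return the macros, followed by Π
```

By Lemma 3.5 the variables on line 7 lie in one component, so their list order is defined.

**Theorem 4.6.** *For $P\in\mathcal N$, Macro-N returns a macro plan if $P$ is solvable, and fails otherwise.*

*Proof.* By Lemma 4.3 it suffices to show that a returned plan is valid. We prove that each step is applicable and preserves the following invariant, which holds initially.

> Every closed component satisfies its part of the goal. In the other components, each opened variable equals its key and every other variable equals 0.

At the end all components are closed, so the invariant proves the theorem.

*Conditions outside the component.* Consider a step $Open(u)$ with $K=K(u)$, or a step $Close(K)$. Let $m(a)$ be one of its macros and let $v=var(a)\in K$. We claim that the state at the start of the step is ready for $v$.

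The event $v^+$ lies in the current phase or an earlier one. For $Open(u)$ this follows from (E3), because $v\in\{u\}\cup Anc^+(u)$. For $Close(K)$ it follows from (E1). The event $v^-$ belongs to $K^-$, which is the current phase or a later one.

By (E2), no ancestor of $v$ outside $K$ is in a closed component. Marked variables are never opened, so (R1) holds. For (R2), take an edge $z\xrightarrow{x}w$ with $z$ unmarked, $z\notin K$ and $w\in\{v\}\cup Anc^+(v)$. There are three cases.

- If $x\ne0$ and $z\in F$, then $x=key(z)$ and $z$ is listed. Arcs of kind (E3) lead from $z^+$ to $v^+$, and these events lie in different phases because $z\notin K$. So $z$ has been opened and equals $x$.
- If $x=0$ and $key(z)=0$, then $z=0$ by the invariant.
- If $x=0$ and $key(z)\ne0$, then (E2) arcs lead from $v^-$ to $w^-$, and an (E4) arc leads on to $z^+$. By Lemma 3.5, $z^+$ lies in a phase after $K^-$. So $z$ has not been opened and equals 0.

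This proves the claim. Readiness for $v$ does not depend on the values in $K$. By Lemma 4.5, it remains to check the step as an operator sequence of $Q(K)$.

*The step $Open(u)$.* Consider a sequence $up(w)$ of this step and a variable $z\in K$ that it requires to be on. If $key(z)=0$, then $z$ equals 0 and the step does not move it.

Otherwise $z$ is listed before $w$, and the edge from $z$ to $w$ has a nonzero label. Hence $z\in Anc^+(u)$. If $z$ is marked, then $up(z)$ occurs earlier in $\rho_u$. If $z$ is unmarked, then $z^+$ lies in the current phase or an earlier one, and $z$ is listed before $u$. So $z$ has been opened.

Thus $\langle\rho_u,up(u)\rangle$ is applicable. By Lemma 4.2(a), no operator of $\rho_u$ mentions $u$, so $\rho_u^{-1}$ is applicable afterwards. The net effect is to move $u$ to its key.

*The step $Close(K)$.* By (E1), all unmarked listed variables of $K$ have been opened. By Lemma 4.2(a), $\rho_K$ is then applicable. After it, all of $F_K$ is on and the rest of $K$ is at 0. This is the state from which $\Gamma_K$ reaches the goal of $Q(K)$. ∎

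### 4.5 Complexity

**Theorem 4.7.** *Membership in $\mathcal N$ can be decided in time $O(\|P\|)$. For $P\in\mathcal N$, Macro-N runs in time $O(|V|^2\|P\|^2)$.*

*Proof.* We store $G(P)$ with one edge for each entry of a prevail condition. One bucket sort puts all prevail conditions in a common variable order. We then sort the operators lexicographically by variable, prevail condition and unordered pair of values. This takes linear time (Aho, Hopcroft & Ullman, 1974) and reveals the inverses and the marks.

The event graph has linear size. The components of both graphs, in topological order, can be found in linear time (Tarjan, 1972). Conditions (N1) and (N2) are then checked directly, and (N3) by Lemma 3.5.

For a fixed operator $a$, the problems $Q(a,L)$ have total size $O(\|P\|)$, so solving them takes time $O(|V|^2\|P\|)$. The same bound covers all the problems $Q(K)$ together. Each set $Anc^+(v)$, each macro and each step is then built in time $O(\|P\|)$. ∎

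**Theorem 4.8.** *If $P\in\mathcal N$ has an acyclic causal graph, Macro-N can be implemented in time $O(\|P\|)$. In particular, macro plans for 3S can be generated in time $O(|A||V|)$.*

*Proof.* Every component is a single variable, so the problems $Q(K)$ take linear time in total. If $u$ is unmarked, $Q(a,\{u\})$ is trivial. If $u$ is marked, it asks whether usable operators lead from 0 to $prv(a)(u)$. One search tree on $D(u)$, rooted at 0, answers all these questions. So the usability of $a$ is decided in time $O(1+|prv(a)|)$.

We take $\sigma(a,\{u\})$ to be the tree path to $prv(a)(u)$. Nothing needs to be removed from it, since it is empty unless $u\in Anc^+(var(a))$.

These paths are shared through auxiliary macros. Let $p(u,0)$ and $p'(u,0)$ be empty. For a tree operator $b$ from $x$ to $y$, put
$$p(u,y)=\langle p(u,x),\,m(b)\rangle,\qquad p'(u,y)=\langle m(b^{-1}),\,p'(u,x)\rangle .$$
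Then $m(a)$ can be written with at most $1+2|prv(a)|$ entries. One bucket sort of all prevail conditions by topological position gives the order of these entries.

Marked variables have key 0, so all sequences $\rho_u$ and $\rho_K$ are empty. Each variable contributes at most $2|D(v)|$ entries to $\Pi$.

For 3S, we first delete the static variables and apply Proposition 3.4. A binary problem with at least one operator has size $O(|A||V|)$. ∎

## 5. Patterns That Are Not Nested

For a fixed pattern $H$, the input of Plan-Existence($H$) is a problem together with types showing that it has pattern $H$. The question is whether the problem is solvable. In this section we show that violating any one of (N1)–(N3) makes this question NP-hard.

We say that a variable *switches* between two values under a condition $\varphi$, given as a disjunction of partial states, if it has two mutually inverse operators for each disjunct. A variable that only switches is symmetric, so it may have a marked or an unmarked type. Unless stated otherwise, the two values are 0 and 1.

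Our reductions carry conditions along walks of $H$. Consider a walk
$$q_0\xrightarrow{x_0}q_1\xrightarrow{x_1}\cdots\xrightarrow{x_{r-1}}q_r\xrightarrow{x_r}q_{r+1}.$$
An *input* for this walk is a condition that only asks variables of type $q_0$ to equal $x_0$. A *wire* along the walk consists of new two-valued variables $z_1,\dots,z_r$ of types $q_1,\dots,q_r$.

The *active* value of $z_i$ is $x_i$. Its *idle* value is 0 if $x_i\ne0$, and 1 otherwise. Its goal is to be idle. The variable $z_1$ switches when the input holds, and $z_{i+1}$ switches when $z_i$ is active. The *output* of the wire is the condition that $z_r$ is active, or the input itself if $r=0$. Variables of type $q_{r+1}$ may use the output as a prevail condition.

**Lemma 5.1.** *Every wire has the following properties.*

- *(a) When the input holds, the wire can be activated, which makes the output true. When the input holds, an activated wire can be shut, which achieves its goal. No other variables change.*
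- *(b) If the output holds at some moment of a valid plan, the input holds then or later.*
- *(c) If the walk is nonzero and the output holds at some moment, the input holds then or earlier.*

*Proof.* For (a), make $z_1,\dots,z_r$ active in this order, and make them idle in the opposite order. For (b), an active $z_i$ must switch later to reach its goal. At that moment $z_{i-1}$ is active or, if $i=1$, the input holds. For (c), each $z_i$ starts idle, so an active $z_i$ has switched before, and the same argument applies. ∎

The first two reductions use CNF formulas in which each clause is entirely positive or entirely negative. Satisfiability remains NP-hard for these. To see this, replace each literal $\neg X$ by a new variable $X'$ and add the clauses $X\vee X'$ and $\neg X\vee\neg X'$.

**Proposition 5.2.** *If $H$ violates (N1), then Plan-Existence($H$) is NP-hard.*

*Proof.* Let $q$ be unmarked, with edges $q\xrightarrow{x}q'$ and $q\xrightarrow{y}q''$ for distinct nonzero $x$ and $y$. For each formula variable $X$, create a variable $u_X$ of type $q$. It has two unconditional operators, from 0 to $x$ and from 0 to $y$.

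Each clause gets a variable with goal 1. For a positive clause it has type $q'$ and switches when $u_X=x$ for some $X$ in the clause. For a negative clause it has type $q''$ and switches when $u_X=y$ for some $X$ in the clause.

Each $u_X$ can reach either of $x$ and $y$, but not both. So the problem is solvable exactly when the formula is satisfiable. ∎

**Proposition 5.3.** *If $H$ violates (N2), then Plan-Existence($H$) is NP-hard.*

*Proof.* Some node $q$ starts closed walks $W_x$ and $W_y$ with different first labels $x$ and $y$, where $y\ne0$. Traversing them twice if necessary, we may assume that both have at least two edges.

Create variables of type $q$: one variable $u_X$ for each formula variable $X$, and a variable $z$ with goal $y$. Their domain is $\{0,x,y\}$. If $x\ne0$, they switch freely between 0 and $x$. Add the following wires.

- A *control wire* runs along $W_x$, with input $z=x$.
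- Each positive clause has a wire along $W_y$, with input "$u_X=y$ for some $X$ in the clause".
- Each negative clause has a wire along $W_x$, with input "$u_X=x$ for some $X$ in the clause".

Each $u_X$ switches between $x$ and $y$ under the output of the control wire. The variable $z$ switches between $x$ and $y$ when the outputs of all clause wires hold.

Suppose the formula has a satisfying assignment. Move $z$ and all $u_X$ to $x$, and activate the control wire. Move $u_X$ to $y$ for every true $X$, and activate the clause wires. Then shut the control wire, move $z$ to $y$, and shut the clause wires. This is a valid plan.

Conversely, take a valid plan and let $\tau$ be the moment just after the last move of $z$. From $\tau$ on we have $z=y$. By Lemma 5.1(b) the output of the control wire is false from then on, so no $u_X$ enters or leaves the value $y$.

Call $X$ true if $u_X=y$ at $\tau$. All clause outputs hold at $\tau$, so by Lemma 5.1(b) each clause input holds at $\tau$ or later. Hence the assignment satisfies every clause. ∎

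**Proposition 5.4.** *If $H$ violates (N3), then Plan-Existence($H$) is NP-hard.*

*Proof.* Let $u_1\prec\dots\prec u_\ell\prec u_{\ell+1}=u_1$. For each $i$, choose a node $w_i$, a nonzero walk $\alpha_i$ from $u_i$ to $w_i$, and a walk $\beta_i$ from $u_{i+1}$ to $w_i$ with first label 0. Let $y_i$ be the first label of $\alpha_i$.

Take a CNF formula. For each of the two literals $\lambda$ of each formula variable, create variables $c_\lambda^1,\dots,c_\lambda^\ell$ of the unmarked types $u_1,\dots,u_\ell$. The variable $c_\lambda^i$ has one unconditional operator, from 0 to $y_i$, and has goal $y_i$. It therefore moves exactly once in a valid plan.

Let $c$ and $c'$ be two of these variables, of types $u_i$ and $u_{i+1}$. A *comparator* for $(c,c')$ consists of a wire along $\alpha_i$ with input $c=y_i$ and a wire along $\beta_i$ with input $c'=0$. It *fires* when both outputs hold. By Lemma 5.1(b) and (c), it can fire in a valid plan only if $c$ moves before $c'$. In that case it can be activated and shut between the two moves.

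We add two kinds of variables with goal 1, each with comparators of its own.

- For each $\lambda$ and each $i<\ell$, a variable of type $w_i$ switches when a comparator for $(c_\lambda^i,c_\lambda^{i+1})$ fires.
- For each clause, a variable of type $w_\ell$ has a comparator for $(c_\lambda^\ell,c_{\neg\lambda}^1)$ for each literal $\lambda$ of the clause. It switches when one of them fires.

Given a valid plan, call $\lambda$ true if $c_\lambda^1$ moves before $c_{\neg\lambda}^1$. The variables of the first kind force $c_\lambda^1,\dots,c_\lambda^\ell$ to move in this order. Those of the second kind then force a true literal in every clause.

Given a satisfying assignment, move $c_\lambda^1,\dots,c_\lambda^\ell$ in order for each true literal $\lambda$, switching the variables of the first kind along the way. Next switch each clause variable, using one of its true literals. Then treat the false literals as we treated the true ones.

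It remains to shut the unused comparators. We activate and shut their $\beta$-wires at the start of the plan and their $\alpha$-wires at the end, when the respective inputs hold. ∎

The boundary between NP and PSPACE is given by the following notion.

**Definition 5.5.** A *core* of $H$ is a nonempty set $C$ of nodes such that every node of $C$ has two edges into $C$ with different labels.

**Lemma 5.6.** *If $H$ has no core, then Plan-Existence($H$) is in NP.*

*Proof.* Let $H$ have $k$ nodes and let $N=\sum_v|D(v)|$. We show by induction on $k$ that if one state is reachable from another, then it is reachable in at most $(2N+1)^k-1$ steps. For $k=0$ this is trivial.

For $k>0$, the set of all nodes is not a core. So there are a node $q$ and a value $x$ such that every edge leaving $q$ has label $x$. Take an operator sequence between the two states, and treat each variable $v$ of type $q$ in turn.

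Delete the operators of $v$ between the first and last moments at which $v=x$. Then delete closed subwalks of $v$ from the parts before and after, or from its whole walk if it never equals $x$. The variable still equals $x$ whenever it did before, and no prevail condition asks for another value of it. So the sequence remains applicable and ends in the same state.

Now at most $2N$ operators move variables of type $q$. They divide the sequence into at most $2N+1$ stretches in which these variables are constant. Each stretch belongs to a problem with pattern $H-q$, which has no core. By induction, the total length can be reduced to
$$2N+(2N+1)\big((2N+1)^{k-1}-1\big)=(2N+1)^k-1 .$$
Since $k$ is fixed, a shortest plan is a certificate of polynomial size. ∎

## 6. Patterns with a Core

We now show that every core leads to PSPACE-hardness. The difficulty is that the two values of a variable may be visible to different types, so no single operator need be able to inspect both.

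We reduce from the configuration-to-configuration problem of constraint logic. Its input is a graph of degree three with edge weights in $\{1,2\}$, and two orientations $s_0$ and $s_1$ in which every vertex has incoming weight at least 2. The question is whether $s_0$ can be turned into $s_1$ by reversing one edge at a time while keeping this property. Hearn and Demaine (2005) proved it PSPACE-complete.

We regard each edge $e$ as a bit. A *guard* of $e$ is an assignment to its at most four adjacent edges under which both values of $e$ meet the constraints at its ends. Thus $e$ can be flipped exactly when one of its guards holds. Reachability between orientations is symmetric.

We first simplify the core. Keep two edges with different labels from each of its nodes into the core. Let $C$ be a component of the resulting graph that no edge leaves, and let $k=|C|$.

We may assume that the two labels at every node are 0 and 1. To see this, suppose the labels at $q$ are $x$ and $y\ne0$. In the binary problem built below, rename the values 0 and 1 of each variable of type $q$ to $x$ and $y$. If $x\ne0$, add a new initial value 0 and let the variable switch freely between 0 and $x$. This does not affect solvability.

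Write $\delta(q,b)$ for the head of the edge with label $b$ that leaves $q\in C$. Let $h=k+1$. For each edge $e$, type $q\in C$ and index $t\in\{1,\dots,2h\}$, create a *cell* $(e,q,t)$. It consists of two binary variables $r_0$ and $r_1$ of type $q$, called its *rails*. For $c\in\{0,1\}$, the cell

- *passes the 1-test for $c$* if $r_c=1$;
- *passes the 0-test for $c$* if $r_{1-c}=0$;
- *stores* $c$ if it passes both tests for $c$.

The definitions give the following fact.

> (†) A cell cannot pass the $b$-test for $c$ and the $(1-b)$-test for $1-c$ at the same time.

In particular, a cell that stores $c$ passes no test for $1-c$. The *encoding* of an orientation $s$ is the state of the rails in which every cell $(e,q,t)$ stores $s(e)$.

A type $p$ *reads $c$ at $(e,t)$* if, for all $q$ and $b$ with $\delta(q,b)=p$, the cell $(e,q,t)$ passes the $b$-test for $c$. This is a legal prevail condition for variables of type $p$. It involves at least one test, since every node of $C$ has an incoming edge.

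The *simulation operators* let each rail of $(e,p,t)$ switch when all of the following hold:

1. $p$ reads 1 at $(e,t')$ for all $t'<t$;
2. $p$ reads 0 at $(e,t')$ for all $t'>t$;
3. for some guard $g$ of $e$, the type $p$ reads $g(e')$ at $(e',t')$ for every edge $e'$ of $g$ and every $t'$.

These operators can carry out any legal flip on encodings. To flip $e$ from 0 to 1, take $t=1,\dots,2h$ in turn and switch both rails of every cell $(e,p,t)$. The inverse sequence flips $e$ from 1 to 0. The next lemma shows that they achieve nothing else.

**Lemma 6.1.** *Apply any sequence of simulation operators to the encoding of an orientation $s$. Then there is an orientation $s'$, reachable from $s$, with the following property. For all $e,q,b,c$, if all cells $(e,q,1),\dots,(e,q,2h)$ now pass the $b$-test for $c$, then $s'(e)=c$.*

*Proof.* Fix an edge $e$. Say that *$p$ acts at $t$* when a rail of $(e,p,t)$ switches. We begin the list of actions with one dummy action for each type, at index 1 if $s(e)=0$ and at index $2h$ otherwise. Dummy actions change nothing, and they satisfy conditions 1 and 2.

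At any moment, call a suffix of the list *low* if every type acts in it at some index at most $h$. Call it *high* if every type acts in it at some index greater than $h$. Let $\Sigma$ be the shortest suffix that is low or high; it exists because of the dummy actions.

The suffix $\Sigma$ is not both low and high, since it would then keep one of these properties without its first action. Define the *value* of $e$ to be 0 if $\Sigma$ is low and 1 if it is high. Initially the value is $s(e)$.

*Claim.* If the value is 0, all cells $(e,q,2h)$ store 0. If the value is 1, all cells $(e,q,1)$ store 1.

The two cases are exchanged by reversing the indices and swapping the rails, so assume that $\Sigma$ is low. Suppose that $\delta(q,b)$ acts in $\Sigma$ at $t$, and let $h<t'<t$. At that action the cell $(e,q,t')$ passes the $b$-test for 1. The type $\delta(q,1-b)$ acts in $\Sigma$ at some index at most $h$, and at that action the same cell passes the $(1-b)$-test for 0. By (†) the cell changes between the two actions. We have shown:

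> (∗) If $\delta(q,b)$ acts in $\Sigma$ at $t$, then $q$ acts in $\Sigma$ at every index strictly between $h$ and $t$.

Now suppose that some type $p$ acts in $\Sigma$ at $2h$. Every type $q$ has a walk to $p$ of some length $j$ with $1\le j\le k=h-1$. Applying (∗) backwards along this walk shows that $q$ acts in $\Sigma$ at all of $h+1,\dots,2h-j$. So $\Sigma$ is also high, a contradiction.

Hence each cell $(e,q,2h)$ is constant during $\Sigma$. It passes both tests for 0, because $\delta(q,0)$ and $\delta(q,1)$ act in $\Sigma$ at smaller indices. This proves the claim.

By the claim and (†), whenever all cells $(e,q,1),\dots,(e,q,2h)$ pass the $b$-test for $c$, the value of $e$ is $c$. An operator on a rail of $e$ can change the value of no other edge. By condition 3, the values of the other edges satisfy a guard of $e$ at that moment. So the values change only by legal flips, and we take $s'$ to be the final values. ∎

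All rails start at 0, which is not an encoding. We use wires to deal with this.

**Proposition 6.2.** *If $H$ has a core, then Plan-Existence($H$) is PSPACE-hard.*

*Proof.* Take the rails and simulation operators above, with the encoding of $s_1$ as goal. Fix $q_*\in C$ and add a variable $z$ of type $q_*$ with goal 1. Add the following wires, along walks in $C$.

- For each $p\in C$, a *start wire* follows a walk from $q_*$ to $p$ with first label 0. Its input is $z=0$. Every rail of type $p$ may also switch under its output.
- A *check wire* follows a closed walk from $q_*$ with first label 1. Its input is that every cell $(e,q_*,t)$ passes the 1-test for $s_0(e)$. The variable $z$ switches under its output.

The problem has pattern $H$ and can be built in polynomial time.

Suppose that $s_1$ is reachable from $s_0$. Activate the start wires and set the rails to the encoding of $s_0$. Activate the check wire, shut the start wires, switch $z$, and shut the check wire. Then simulate the flips that lead to $s_1$. This is a valid plan.

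Conversely, take a valid plan and let $\tau$ be the moment just after the last move of $z$. By Lemma 5.1(b), the outputs of the start wires are false from $\tau$ on. So from then on only simulation operators move rails. The output of the check wire holds at $\tau$, so its input holds at some moment $\tau'\ge\tau$.

Invert the sequence of rail operators that follow $\tau'$. This gives a sequence of simulation operators from the encoding of $s_1$ to a state that satisfies the input of the check wire. The orientation $s'$ of Lemma 6.1 must then be $s_0$. Hence $s_0$ is reachable from $s_1$, and $s_1$ from $s_0$. ∎

**Theorem 6.3.** *For every fixed pattern $H$, plan existence for problems with unary operators and pattern $H$ is*

1. *in P if $H$ is nested;*
2. *NP-complete if $H$ is not nested and has no core;*
3. *PSPACE-complete if $H$ has a core.*

*If all labels of $H$ are 0 or 1, the hardness results hold with binary variables.*

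*Proof.* The cases are disjoint, because the component $C$ extracted from a core violates (N2). Case 1 follows from Lemma 3.3 and Theorems 4.6 and 4.7. Case 2 follows from Propositions 5.2–5.4 and Lemma 5.6. Case 3 follows from Proposition 6.2, since a plan can be guessed one step at a time in polynomial space.

With labels 0 and 1, condition (N1) cannot fail, and the other reductions use only these two values. ∎

**Corollary 6.4.** *Assume P ≠ NP. A problem with unary operators belongs to $\mathcal N$ if and only if it has a pattern $H$ for which Plan-Existence($H$) is in P.*

*Proof.* If $P\in\mathcal N$, take $H=G(P)$. Conversely, such an $H$ is nested by Theorem 6.3, and Lemma 3.3 applies. ∎

## 7. Conclusion

Polynomial-time macro planning extends from 3S to all nested problems with unary operators, and it takes linear time on the acyclic ones. Binary domains, acyclicity and splitting can all be replaced by conditions (N1)–(N3). For classes defined by a pattern, each of these conditions is necessary unless P = NP.

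As with the algorithm of Giménez and Jonsson (2008), our plans need not be shortest. Deciding whether a plan of a given length exists is already NP-hard for 3S (Jonsson & Bäckström, 1998).

Our patterns say nothing about goals, and they distinguish only symmetric variables from arbitrary ones. We leave open the classification for patterns that also record goals or domain transition graphs, and for operators with several effects.

## Appendix A. Proof of Lemma 4.5

We use induction on the position of $K(v)$ in the topological order. If $S(a)$ is empty, only the second part below is needed.

*The sequence $m(S(a))$.* We go through $S(a)$ in order and show that each $m(b)$ is applicable and has the effect of $b$. Let $b$ belong to $\sigma(a,L)$ and let $w=var(b)$. Then $w\in L\cap Anc^+(v)$. So far only marked variables of $L$ and of later components have changed.

The current state is ready for $w$. Indeed, an ancestor of $w$ outside $L$ lies in a component earlier than $L$. It is therefore an ancestor of $v$ outside $K(v)$, and it has not changed. So (R1) for $w$ follows from (R1) for $v$. The same holds for (R2), because $\{w\}\cup Anc^+(w)\subseteq Anc^+(v)$.

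Next we check the pre-condition of $b$ on $L$. All variables of $L$ are ancestors of $v$, so its marked variables were 0 in $s$. Since then they have followed $\sigma(a,L)$, which is a valid plan for $Q(a,L)$. They therefore have the values that $b$ requires.

An unmarked $u\in L$ mentioned by $b$ lies in $F_L$, by the definition of $Q(a,L)$. It has the required value by (R2) for $v$, applied to the edge from $u$ to $w$. The induction hypothesis now applies to $m(b)$.

*The operator $a$.* After $m(S(a))$, the conditions of $a$ on marked variables outside $K(v)$ hold, since they are the goals of the problems $Q(a,L)$. Consider a condition $u=x$ with $u$ unmarked and outside $K(v)$. Since $a$ is usable, $x=0$ or $u\in F$, so the condition holds by (R2). The conditions on $K(v)$ hold by assumption. Thus $a$ is applicable.

*The sequence $m(S(a)^{-1})$.* The operator $a$ changes only $v$, which is not an ancestor of any variable moved by $S(a)$. We go through $S(a)$ backwards. When we reach $m(b^{-1})$, the state agrees, except on $v$, with the state just after $m(b)$.

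That state is ready for $var(b)$. It also satisfies the pre-condition of $b^{-1}$ on the component of $var(b)$, because $b$ and $b^{-1}$ have the same prevail condition. By induction, $m(b^{-1})$ is applicable and undoes $b$. At the end, every variable other than $v$ has the value it had in $s$. ∎
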